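# A Counting Proof of the Decidability of Conditional Independence Implication over Fixed Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The implication problem for conditional independence (CI) statements becomes decidable once every random variable has a prescribed finite number of values. Niepert's proof of this theorem rests on Tarski's decision procedure for the real numbers. We will give a short proof that rests on no decision procedure or elimination theorem. An instance fails exactly when a certain penalized minimum stays bounded as the penalty grows. Counting monomials yields a polynomial equation for this minimum, and the equation reduces boundedness to one comparison, which a finite grid settles. Only linear dependence and elementary calculus are used. The proof covers disjunctive conclusions and positive probability measures.

## 1 Introduction

When independence assumptions about a probabilistic system come from several sources, one wants to know what they entail and whether they can be reconciled with the known dependencies. Both questions are instances of the *implication problem* for CI statements (Geiger and Pearl [1]). For finite domains of unrestricted size the problem is undecidable (Li [2], Kühne and Yashfe [3]). If the sizes of the domains are given, it is decidable (Niepert [4]), though co-NEXPTIME-hard (Makowski [5]). The proof in [4] translates an instance into a sentence about real numbers and then invokes quantifier elimination (Tarski [6]). The translation is routine, and all of the difficulty lies in the cited theorem. One can substitute a more elementary elimination procedure (Cohen [7], Michaux and Ozturk [8]) or a critical point method (OpenAI [9], Meiburg [10]). A complete proof then requires either sign tables for polynomials with parametric coefficients, or a quotient algebra and its multiplication matrices.

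In this paper, we will prove Niepert's theorem without these tools. We will first express the failure of an implication as the existence of a real zero of one polynomial $F\ge 0$. To decide this, we will study the minimum of $2tF(x)+\|x-a\|^2$ for large $t$. The strategy of finding a polynomial equation for a penalized minimum appears in [9], which is the closest earlier work. Our simplification is to let the center $a$ vary. The critical point equations then come already solved for $a$, and the required equation exists simply because $N+2$ polynomials in $N+1$ variables are algebraically dependent. All citations are for credit and comparison, and no proof below depends on them.

## 2 Preliminaries

**Definition 2.1.** Let $S=\{s_1,\dots,s_n\}$ be a set of random variables, where $s_i$ takes values in a set $dom(s_i)$ of size $k_i\ge1$. A *probability measure over $S$* is a function $P\ge0$ on $\Omega=dom(s_1)\times\cdots\times dom(s_n)$ whose values sum to $1$. It is *positive* if it has no zero value. For $U\subseteq S$ and $\mathbf s\in\Omega$, the *marginal* $P^U(\mathbf s)$ is the sum of $P(\mathbf s')$ over all $\mathbf s'\in\Omega$ with $\mathbf s'|_U=\mathbf s|_U$.

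We will write $N=|\Omega|$, denote unions of subsets of $S$ by juxtaposition, and use $\|\cdot\|$ for the Euclidean norm.

**Definition 2.2.** A *CI statement* is an expression $I(A,B|C)$ with $A,B,C\subseteq S$. A measure $P$ *satisfies* it if $P^{ABC}(\mathbf s)P^{C}(\mathbf s)=P^{AC}(\mathbf s)P^{BC}(\mathbf s)$ for all $\mathbf s\in\Omega$.

## 3 On Deciding CI Implication over Fixed Domains

In this section we will turn an instance of the problem into a single polynomial. Since the equations in Definition 2.2 are homogeneous, we can work with unnormalized measures and use the free scale to express all dependence conditions at once.

**Definition 3.1.** Let $\mathcal C$ and $\mathcal D$ be sets of CI statements over $S$. A *counter-model* is a probability measure over $S$ that satisfies all statements in $\mathcal C$ and none in $\mathcal D$. We write $\mathcal C\models\mathcal D$ if there is no counter-model.

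The following is Theorem 3.2 of [4]. In place of Tarski's theorem we will use Proposition 4.4, which is proved from scratch in the next section.

**Theorem 3.2.** *There is an algorithm that, given $k_1,\dots,k_n$ and sets $\mathcal C$ and $\mathcal D$ of CI statements over $S$, decides whether $\mathcal C\models\mathcal D$.*

*Proof.* Take $N$ real variables $x=(x_{\mathbf s})_{\mathbf s\in\Omega}$. For $U\subseteq S$ and $c=I(A,B|C)$, put

$$p^U_{\mathbf s}=\sum_{\mathbf s'|_U=\mathbf s|_U}x_{\mathbf s'}^2,\qquad f_c=\sum_{\mathbf s\in\Omega}\left(p^{ABC}_{\mathbf s}\,p^{C}_{\mathbf s}-p^{AC}_{\mathbf s}\,p^{BC}_{\mathbf s}\right)^2 .$$

Each $x\ne0$ defines a measure $P_x(\mathbf s)=x_{\mathbf s}^2/\|x\|^2$. Every measure arises in this way, and $P_x$ satisfies $c$ if and only if $f_c(x)=0$. Now let

$$g=\|x\|^2\prod_{d\in\mathcal D}f_d,\qquad F=(g-1)^2+\sum_{c\in\mathcal C}f_c. \tag{1}$$

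If $F(x)=0$, then $f_c(x)=0$ for all $c\in\mathcal C$ and $g(x)=1$. Hence $x\ne0$ and $P_x$ is a counter-model. Conversely, if $P_x$ is a counter-model, then $f_c(x)=0$ for all $c\in\mathcal C$ and $g(x)>0$. The polynomials $f_c$ and $g$ are homogeneous of positive degree, so a suitable positive multiple of $x$ is a zero of $F$.

Thus $\mathcal C\models\mathcal D$ if and only if the non-negative integer polynomial $F$ has no real zero. This is decidable by Proposition 4.4. □

If the factor $\|x\|^2$ in (1) is replaced by $\prod_{\mathbf s}x_{\mathbf s}^2$, then $g(x)>0$ holds exactly when $P_x$ is defined, is positive, and satisfies no statement in $\mathcal D$. The same proof therefore gives Corollary 3.3 of [4].

**Corollary 3.3.** *Theorem 3.2 remains true when only positive probability measures are admitted as counter-models.*

## 4 Testing for Real Zeros

Throughout this section, $F\in\mathbb Z[x_1,\dots,x_N]$ is any polynomial with $F\ge0$ on $\mathbb R^N$. Approximating $\inf F$ does not tell us whether $F$ has a zero. No finite precision shows that the infimum is exactly $0$, and an infimum of $0$ need not be attained, as $x_1^2+(1-x_1x_2)^2$ shows. We will approximate a different number.

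**Definition 4.1.** For $a\in\mathbb R^N$ and $t>0$, the *penalized minimum* with center $a$ is

$$m_a(t)=\min_{x\in\mathbb R^N}\left(2tF(x)+\|x-a\|^2\right).$$

The minimum is attained, since the objective is continuous and at least $\|x-a\|^2$. Comparing the objectives pointwise gives

$$m_a(t)\le m_a(t')\le (t'/t)\,m_a(t)\qquad\text{for }0<t\le t'.$$

Hence $m_a$ is non-decreasing and continuous.

### 4.1 Counting Argument

**Lemma 4.2.** *From $F$ one can compute a point $a\in\mathbb Z^N$ and a non-zero polynomial $Q\in\mathbb Z[t,y]$ such that $Q(t,m_a(t))=0$ for all $t>0$.*

*Proof.* Consider the following $N+2$ integer polynomials in the $N+1$ variables $t,x_1,\dots,x_N$:

$$u_0=t,\qquad u_i=x_i+t\,\partial_iF\quad(1\le i\le N),\qquad u_{N+1}=2tF+t^2\|\nabla F\|^2 .$$

Let $a\in\mathbb R^N$ and $t>0$ be arbitrary, and let $x$ attain $m_a(t)$. The gradient of the objective vanishes at $x$, that is, $a-x=t\nabla F(x)$. Therefore

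$$(u_0,\dots,u_{N+1})(t,x)=(t,\,a,\,m_a(t)). \tag{2}$$

Let $\delta$ be the sum of the degrees of the non-zero $u_i$, and let $K=\delta^{N+1}+1$. There are $K^{N+2}$ products $u_0^{e_0}\cdots u_{N+1}^{e_{N+1}}$ with $0\le e_i<K$, counted by their exponent vectors. Each has degree less than $\delta K$. They thus lie in the span of at most $(\delta K)^{N+1}<K^{N+2}$ monomials, and Gaussian elimination finds a non-trivial integer linear relation among them. This relation is a non-zero integer polynomial $R$ with $R(u_0,\dots,u_{N+1})=0$ identically. By (2),

$$R(t,a,m_a(t))=0\qquad\text{for all }a\in\mathbb R^N\text{ and }t>0.$$

A non-zero polynomial does not vanish at every integer point. By enumeration we can therefore find $(t_0,a,y_0)\in\mathbb Z^{N+2}$ with $R(t_0,a,y_0)\neq0$. Take this $a$ and $Q(t,y)=R(t,a,y)$. □

### 4.2 Threshold Algorithm

For a non-zero $h\in\mathbb Z[z]$, let $\beta(h)$ be one plus the sum of the absolute values of its coefficients. Every real root of $h$ is less than $\beta(h)$. Indeed, if $h$ has degree $k$ and $z\ge\beta(h)$, the leading term has absolute value at least $z^k$, while the other terms contribute at most $(\beta(h)-1)z^{k-1}<z^k$.

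Fix $a$ and $Q$ as in Lemma 4.2, and write $m=m_a$. Let $e$ be the degree of $Q$ in $t$, and let $q(y)\ne0$ be the coefficient of $t^e$. We define two positive integers

$$Y=\beta(q),\qquad T=\beta\big(Q(\cdot,Y)\big). \tag{3}$$

The polynomial $Q(\cdot,Y)$ is non-zero because $q(Y)\neq0$.

**Lemma 4.3.** *We have $m(T)\ne Y$. Moreover, $F$ has a real zero if and only if $m(T)<Y$.*

*Proof.* For $t\ge T$ we have $Q(t,Y)\ne0=Q(t,m(t))$. So $m$ never takes the value $Y$ on $[T,\infty)$.

Suppose that $F(z)=0$. Then $m(t)\le\|z-a\|^2$ for all $t$, so the non-decreasing function $m$ has a finite limit $L$ as $t\to\infty$. Dividing $Q(t,m(t))=0$ by $t^e$ and passing to the limit gives $q(L)=0$. Hence $m(T)\le L<Y$.

Suppose that $m(T)<Y$. By continuity, $m(t)<Y$ for all $t\ge T$. A point $x$ attaining $m(t)$ then lies in the compact ball $\|x-a\|^2\le Y$ and satisfies $F(x)<Y/(2t)$. As $t$ can be arbitrarily large, the minimum of $F$ on this ball is $0$. □

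Since $m(T)\neq Y$, finite precision now suffices.

**Proposition 4.4.** *There is an algorithm that, given a non-negative polynomial $F\in\mathbb Z[x_1,\dots,x_N]$, decides whether $F$ has a real zero.*

*Proof.* Compute $a$ and $Q$ by Lemma 4.2, and $Y$ and $T$ by (3). Put $E(x)=2TF(x)+\|x-a\|^2$, so that $\min E=m(T)$. Let $\rho$ be the non-negative integer $E(a)$. A minimizer $x$ of $E$ satisfies $\|x-a\|^2\le\rho\le\rho^2$, so it lies in the box $X=a+[-\rho,\rho]^N$. By bounding each monomial, compute an integer $\Lambda$ with $\sum_i|\partial_iE|\le\Lambda$ on $X$.

For $j=1,2,\dots$, compute the least value $\mu_j\in\mathbb Q$ of $E$ on the finite grid $X\cap\frac1j\mathbb Z^N$. Some grid point is within $1/j$ of a minimizer in every coordinate, so the mean value theorem gives

$$\mu_j-\Lambda/j\le m(T)\le\mu_j .$$

Because $m(T)\ne Y$, we eventually reach a $j$ with $\mu_j<Y$ or $\mu_j-\Lambda/j>Y$. By Lemma 4.3, $F$ has a real zero in the first case and none in the second. □

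This completes the proofs of Theorem 3.2 and Corollary 3.3.

**Example 4.5.** Let $F=(x-1)^2$ and $a=0$. Then $m(t)=2t/(2t+1)$, and we may take $Q=(2y-2)t+y$. This gives $Y=5$, $T=14$ and $m(T)=28/29<Y$, so $F$ has a zero. For $F=(x-1)^2+1$ the minimum increases by $2t$, and we may take $Q=-4t^2+(2y-4)t+y$. Now $Y=5$, $T=16$ and $m(T)>32>Y$, so there is no zero.

### 4.3 Quantifier Elimination and Critical Point Methods

We will now compare the argument with the other ways of completing the reduction in [4]. The elementary quantifier elimination procedures, such as Cohen's [7] and Muchnik's [8], remove one variable at a time. Each step determines the signs of a family of polynomials whose coefficients depend on the remaining variables. This calls for a second induction on degrees, polynomial division, and case distinctions for vanishing leading coefficients. The proof above treats all variables at once and has none of these steps.

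Critical point methods are closer to ours. Searching for the zero nearest to a chosen point goes back to Seidenberg [11]. Hanzon and Jibetean [12] add a dominating term to a polynomial and so turn its minimization into an eigenvalue problem. Meiburg [10, Section 2.2] uses a perturbation of this kind together with a cited bound on the size of a solution. The argument in [9, Section 1.2] reduces to a quartic $F$ and considers $\min_x\left(\sum_i x_i^6+6tF(x)\right)$. It observes that this minimum is bounded in $t$ exactly when $F$ has a zero, and it exploits a polynomial equation for the minimum through root bounds and continuity. Passing to leading coefficients in a limit also occurs there. We therefore claim no novelty for the ideas behind Lemma 4.3.

The difference lies in how the equation is obtained. In [9] one reduces the degree to four, forms the quotient by the critical point equations, establishes a monomial basis of this algebra, and takes the characteristic polynomial of a multiplication operator. Lemma 4.2 replaces all four steps by the identity (2) and the inequality $(\delta K)^{N+1}<K^{N+2}$. It applies in every degree and does not require the set of critical points to be finite. Its two ingredients are classical. The function $a\mapsto m_a(t)/(2t)$ is the Moreau envelope of $F$, and $a=x+t\nabla F(x)$ is its usual optimality condition (Moreau [13]). The dimension count is the standard proof that $r+1$ polynomials in $r$ variables are algebraically dependent (see Perron [14]). We are not aware of an earlier use of this combination to decide real solvability.

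The heavier methods do prove more. Quantifier elimination handles arbitrary first-order sentences, and [9, 10] obtain strong complexity bounds. Our algorithm is meant only to establish decidability and is far too slow for practical use.

## 5 Conclusion

We gave a self-contained proof that CI implication over given finite domains is decidable, with disjunctive conclusions and for both arbitrary and positive measures. An instance is encoded by one non-negative polynomial. A count of monomials provides an equation for its penalized minimum, and two integers read off from that equation reduce the instance to a grid search that is certain to stop.

## References

[1] D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *The Annals of Statistics*, 21(4):2001–2021, 1993.

[2] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

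[3] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[4] M. Niepert. Logical inference algorithms and matrix representations for probabilistic conditional independence. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2621.

[5] M. Makowski. On the complexity of the conditional independence implication problem with bounded cardinalities. *Proceedings of MFCS*, 2024. arXiv:2408.02550.

[6] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*, 2nd edition. University of California Press, 1951.

[7] P. J. Cohen. Decision procedures for real and $p$-adic fields. *Communications on Pure and Applied Mathematics*, 22:131–151, 1969.

[8] C. Michaux and A. Ozturk. Quantifier elimination following Muchnik. Preprint 10, Institut de Mathématique, Université de Mons-Hainaut, 2002.

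[9] OpenAI. Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math, October 2026.

[10] A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

[11] A. Seidenberg. A new decision method for elementary algebra. *Annals of Mathematics*, 60:365–374, 1954.

[12] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization*, 27:1–23, 2003.

[13] J. J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[14] O. Perron. *Algebra I: Die Grundlagen*. De Gruyter, 1927.
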